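\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{A Sampled Multilevel Newton Method and the Query Complexity of Elliptic Eigenvalue Problems on Convex Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many values of the coefficients are needed to compute the first $m$ eigenvalues of a symmetric, uniformly elliptic, second order Dirichlet problem on a convex polytope in $\mathbb{R}^d$, with coefficients in a ball of the H\"older space $C^r$. For fixed $m$, $d\ge2$ and $r>0$, the least error that can be guaranteed with $M$ queries is of order $M^{-r/d}$ for deterministic algorithms, $M^{-r/d-1/2}$ for randomized algorithms and $M^{-r/d-1}$ for quantum algorithms, the last two with probability $3/4$. These are exactly the rates of numerical integration. No spectral gap is assumed. The upper bounds come from a multilevel Newton method that solves only coarse problems and samples the fine levels. For $r<2$, its deterministic and randomized versions take $O(M)$ arithmetic operations in total. Thus, for Lipschitz coefficients in three dimensions, the eigenvalue accuracy $h^2$ of linear elements with $N\approx h^{-3}$ unknowns is reached with randomized work $O(N^{4/5})$, and this order is optimal.
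\end{abstract}

\section{Introduction}
Newton's method turns an eigenvalue problem into a short sequence of linear problems. He, Li and Xie \cite{HLX} combine it with a hierarchy of finite element spaces. They solve one coarse eigenvalue problem, followed by one augmented linear problem on each finer level. If the first mesh is fine enough and the linear solver has linear cost, they obtain the first eigenpair with work $O(N)$, where $N$ is the dimension of the finest space. As elsewhere in the multigrid literature on eigenvalue problems, which goes back at least to \cite{Hack}, this amount of work is regarded as optimal.

An eigenvalue, however, is a single number, and its true cost need not be tied to $N$. For the integral of a $C^r$ function of $d$ variables the true cost is known. With $M$ function values, the best deterministic, randomized and quantum errors are of order $M^{-r/d}$, $M^{-r/d-1/2}$ and $M^{-r/d-1}$ \cite{Bakh,Novak}. Heinrich \cite{HeinPDE} obtained related results for elliptic equations in which the operator is fixed and the right-hand side is the input. Those problems are linear, whereas an eigenvalue depends nonlinearly on the coefficients.

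Papageorgiou and Wo\'zniakowski \cite{PW} found that the smallest eigenvalue of $-u''+\phi u$, with $\phi\in C^2[0,1]$, has the deterministic and randomized complexity of integration, and they obtained a further quantum speedup. Papageorgiou \cite{Papa} studied $-\Delta+\phi$ on the $d$-dimensional cube, for $\phi$ with bounded first derivatives. He settled the deterministic case. His randomized bounds meet only for $d\le2$, and his bounds for quantum bit queries do not meet. The obstacle in the randomized case is that a first order expansion about an interpolant of the coefficients leaves a remainder bounded by $M^{-2r/d}$, which is too large when $r<d/2$. Recent sublinear eigensolvers for sparse matrices, such as \cite{HMWW}, assume a spectral gap, a compressible eigenvector and access to exact matrix entries, so they do not answer this question.

The purpose of the present work is to close these gaps for every $d\ge2$ and $r>0$. We treat the first $m$ Dirichlet eigenvalues of
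\[
-\nabla\cdot(\cA\nabla u)+\phi u=\lambda\rho u
\]
on a convex polytope, where all three coefficients are inputs from a uniformly elliptic, bounded class in $C^r$. The eigenvalues may be multiple or arbitrarily close. We prove that the three optimal rates are those of integration, with no logarithmic loss. For $r<2$, the two classical rates also hold in terms of total arithmetic work. For $r\ge2$, and for quantum algorithms, our sharp results concern the number of queries only. The constants depend on $d$ and $m$, and we make no claim about eigenfunctions.

As in \cite{HLX}, we start from a coarse eigenvalue problem and take Newton steps based on augmented linear problems. Each step needs only finitely many functionals of the solutions. We write each functional as a coarse value, a quadrature error and the energy of a fine level correction. The last two terms are means of random variables that can be sampled without assembling a fine mesh.

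Section 2 fixes the finite element spaces and the models of computation. Section 3 analyzes a Newton step that needs no spectral gap. The multilevel sampling method is built in Section 4, and the work of the whole scheme is estimated in Section 5. Matching lower bounds follow in Section 6, and Section 7 contains some final comments.

\section{Finite element spaces and models of computation}
We fix a bounded convex polytope $\Omega\subset\mathbb{R}^d$, $d\ge2$, numbers $r>0$ and $\Lambda\ge2$, and an integer $m\ge1$. We put $s=\min\{r,1\}$. The space $C^r$ consists of the functions on $\overline\Omega$ whose derivatives of order $\lceil r\rceil-1$ are H\"older continuous with exponent $r-\lceil r\rceil+1$. In particular, $r=1$ means Lipschitz continuity.

Let $\cF$ be the set of triples $(\cA,\phi,\rho)$ whose entries have $C^r$ norm at most $\Lambda$ and which satisfy
\[
\cA=\cA^T\ge\Lambda^{-1}I,\qquad \phi\ge0,\qquad \rho\ge\Lambda^{-1}.
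\]
Constants denoted by $C$ or hidden in $\lesssim$, $\approx$ and $O(\cdot)$ depend only on $\Omega,r,\Lambda,m$ and on a parameter $\kappa$ fixed in Section 4. All estimates are uniform over $\cF$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_k$ for the $H^k$ norm. For matrices and operators, $\|\cdot\|$ is the operator norm.

With $V=H_0^1(\Omega)$, the eigenvalue problem is $a(u,v)=\lambda b(u,v)$ for all $v\in V$, where
\[
a(u,v)=(\cA\nabla u,\nabla v)+(\phi u,v),\qquad b(u,v)=(\rho u,v).
\]
Its eigenvalues are $0<\lambda_1\le\lambda_2\le\cdots$. By the minimum-maximum principle, there is a constant $\bar\mu$ such that $\lambda_m\le\bar\mu$ on $\cF$. We set $\gamma=\Lambda\bar\mu$.

A \emph{query} returns the coefficients at one point. A query, a real arithmetic operation or comparison, a memory access, and the generation of a uniform random number or array index each count as one \emph{operation}. For quantum algorithms we use the standard query model \cite{HeinQ}, with intermediate measurements. In that model a query acts on a superposition of finitely many points and returns the values with a finite precision chosen by the algorithm.

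We label deterministic, randomized and quantum algorithms by $\vartheta=0$, $\frac12$ and $1$. Let $e_\vartheta(M)$ be the infimum of all $\varepsilon$ with the following property: some algorithm of type $\vartheta$ uses at most $M$ queries and, for every triple in $\cF$, returns $\lambda_1,\dots,\lambda_m$ within $\varepsilon$ with probability at least $3/4$.

Fix a simplicial mesh $\cT_1$ whose cells have diameter at most $(2\Lambda\gamma)^{-1/2}$. Let $\cT_{k+1}$ be the regular refinement of $\cT_k$, with $2^d$ children per cell \cite{Bey}. These meshes are conforming and uniformly shape regular. Their cells have diameter $\approx h_k:=2^{1-k}\operatorname{diam}\Omega$. Let $V_k\subset V$ be the linear finite element space on $\cT_k$. The cells of $\cT_k$ within distance $Ch_k$ of a given point can be found in $O(k)$ operations by descending from $\cT_1$. Hence the fine meshes need not be stored.

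\begin{lemma}\label{lem:reg}
If $u\in V$ and $-\nabla\cdot(\cA\nabla u)=f\in L^2(\Omega)$, then
\[
\inf_{v\in V_k}\|u-v\|_1\lesssim h_k^s\|f\|.
\]
\end{lemma}
\begin{proof}
Extend $\cA$ by the nearest point projection onto $\overline\Omega$ and mollify it at scale $h_k$. The result $\widetilde\cA$ is uniformly elliptic and bounded in $C^s$, with $|\widetilde\cA-\cA|\lesssim h_k^s$ and $|\nabla\widetilde\cA|\lesssim h_k^{s-1}$. The corresponding solution $\widetilde u$ satisfies $\|u-\widetilde u\|_1\lesssim h_k^s\|f\|$.

We use two facts about bounded convex domains \cite[Sections 3.1 and 3.2]{Gris}. Dirichlet solutions with Lipschitz coefficients and $L^2$ data belong to $H^2$, and $\|\nabla^2v\|\le\|\Delta v\|$ on $H^2\cap H^1_0$. A linear change of variables extends this inequality, up to a constant, to constant elliptic coefficients. Choose a fixed partition of unity on whose supports $\widetilde\cA$ has small oscillation. Freezing the coefficient on each support gives
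\[
\|\widetilde u\|_2\lesssim\|\widetilde\cA:\nabla^2\widetilde u\|+\|\widetilde u\|_1
\lesssim\|f\|+h_k^{s-1}\|\widetilde u\|_1\lesssim h_k^{s-1}\|f\|.
\]
A quasi-interpolant of $\widetilde u$ in $V_k$ has $H^1$ error $\lesssim h_k\|\widetilde u\|_2$, which proves the claim.
\end{proof}

By duality, the exact and Galerkin solution operators differ by $O(h_k^{2s})$ in the $L^2$ operator norm. By the minimum-maximum principle, so do their eigenvalues. Replacing the coefficients by their values at the barycenters of $\cT_k$ changes Rayleigh quotients by a factor $1+O(h_k^s)$. So, for large $k$, the finite element eigenvalues $\lambda_{j,k}$ computed with these values satisfy
\begin{equation}\label{eq:apriori}
|\lambda_{j,k}-\lambda_j|\lesssim h_k^s,\qquad j=1,\dots,m.
\end{equation}

For an interior vertex $z$ of $\cT_k$, let $\psi_{k,z}$ be its hat function multiplied by $h_k^{1-d/2}$. We shall use the optimality of the BPX preconditioner \cite{BPX} and known facts about the computation of means.

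\begin{proposition}[\cite{Osw,Xu}]\label{prop:bpx}
Uniformly in $n$, every linear functional $f$ on $V_n$ satisfies
\[
\sum_{k=1}^n\sum_zf(\psi_{k,z})^2\approx\sup_{0\ne v\in V_n}\frac{f(v)^2}{\|v\|_1^2}.
\]
\end{proposition}

\begin{proposition}\label{prop:mean}
{\rm(i)} Let a random variable have standard deviation $\sigma$. Its mean can be found within $\sigma T^{-1/2}$, with probability at least $2/3$, from $O(T)$ samples. If it takes finitely many values and is generated by a unitary circuit, a quantum algorithm finds its mean within $\sigma T^{-1}$, with probability at least $2/3$, from $O(T)$ controlled uses of the circuit and its inverse \cite{KO}.

{\rm(ii)} There is $c>0$ such that, for $1\le T\le c\nu$, no algorithm of type $\vartheta$ with $T$ queries finds the mean of every string in $\{0,1\}^\nu$ within $cT^{-\vartheta}$ with probability $3/4$ \cite{Bakh,NW,Novak}.
\end{proposition}

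\section{A Newton iteration without spectral gap}
This section reduces the eigenvalue problem to a matrix problem of fixed size.

\subsection{Augmented linear problems}
Let $\chi_1,\dots,\chi_p$ be the $L^2$-normalized indicator functions of the cells of $\cT_1$, and let $Qv=((\chi_i,v))_{i=1}^p$. The augmented problems of \cite{HLX} constrain the correction by the current eigenfunction approximations. We use the fixed functions $\chi_i$ instead, in penalty form:
\[
c_\mu(u,v)=a(u,v)-\mu b(u,v)+\gamma\,Qu\cdot Qv,\qquad 0\le\mu\le\bar\mu.
\]
The Poincar\'e inequality on each cell gives $\|v\|^2\le|Qv|^2+(2\Lambda\gamma)^{-1}\|\nabla v\|^2$. Since $\mu b(v,v)\le\gamma\|v\|^2$, we get $c_\mu(v,v)\ge(2\Lambda)^{-1}\|\nabla v\|^2$. Therefore
\begin{equation}\label{eq:coercive}
c_\mu(v,v)\approx\|v\|_1^2,\qquad v\in V.
\end{equation}
Define $w_i\in V$ and the symmetric $p\times p$ matrix $Z(\mu)$ by
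\begin{equation}\label{eq:aug}
c_\mu(w_i,v)=(\chi_i,v)\quad\forall v\in V,\qquad Z_{ij}(\mu)=(\chi_i,w_j).
\end{equation}
The last assertion of the following lemma is a form of the Birman--Schwinger principle.

\begin{lemma}\label{lem:Z}
On $[0,\bar\mu]$ we have $Z'_{ij}=b(w_i,w_j)$, $Z'\gtrsim I$ and $\|Z''\|\lesssim1$. For $j\le m$, the $j$-th smallest eigenvalue of $\gamma^{-1}I-Z(\lambda_j)$ is zero.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:aug} gives $c_\mu(w_j',v)=b(w_j,v)$. Hence
\[
Z'_{ij}=c_\mu(w_i,w_j')=b(w_i,w_j),
\]
and $Z''$ is bounded by \eqref{eq:coercive}. For $\xi\in\mathbb{R}^p$, put $\chi=\sum\xi_i\chi_i$ and $w=\sum\xi_iw_i$. The $\chi_i$ are fixed and linearly independent, so
\[
|\xi|^2\approx\|\chi\|_{V'}^2\approx\xi^TZ\xi=(\chi,w)\le|\xi|\,\|w\|.
\]
Thus $Z$ is positive definite and $\xi^TZ'\xi=b(w,w)\gtrsim|\xi|^2$.

The splitting $V=\operatorname{span}\{w_i\}\oplus\ker Q$ is orthogonal for $c_\mu$, and hence for $a-\mu b$. The latter form is coercive on $\ker Q$. On the first summand its matrix is
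\[
Z-\gamma Z^2=\gamma Z^{1/2}(\gamma^{-1}I-Z)Z^{1/2}.
\]
So $\gamma^{-1}I-Z(\mu)$ has $\#\{i:\lambda_i<\mu\}$ negative eigenvalues and $\#\{i:\lambda_i\le\mu\}$ nonpositive eigenvalues. Now take $\mu=\lambda_j$.
\end{proof}

\subsection{One inexact Newton step}
We linearize $Z$ as in Ruhe's method of successive linear problems \cite{Ruhe}.

\begin{algorithm}[One Inexact Newton Step]\label{alg:newton}
Let $j\le m$ and $\mu\in[0,\bar\mu]$. Let $\widehat Z$ and $\widehat Z'>0$ be symmetric approximations of $Z(\mu)$ and $Z'(\mu)$.
\begin{enumerate}
\item Find the $j$-th smallest eigenvalue $t$ of $(\gamma^{-1}I-\widehat Z)\xi=t\widehat Z'\xi$.
\item Return the point $\mu_+$ of $[0,\bar\mu]$ that is closest to $\mu+t$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:newton}
If $\delta=\|\widehat Z'-Z'(\mu)\|$ is below a sufficiently small constant, then
\[
|\mu_+-\lambda_j|\lesssim|\mu-\lambda_j|^2+\delta|\mu-\lambda_j|+\|\widehat Z-Z(\mu)\|.
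\]
\end{theorem}
\begin{proof}
Put $t_*=\lambda_j-\mu$. Taylor's formula gives
\[
\gamma^{-1}I-Z(\lambda_j)=(\gamma^{-1}I-\widehat Z-t_*\widehat Z')+\Delta,\qquad
\|\Delta\|\lesssim t_*^2+\delta|t_*|+\|\widehat Z-Z(\mu)\|.
\]
Consider eigenvalues relative to $\widehat Z'\gtrsim I$. By Lemma \ref{lem:Z} and Sylvester's law of inertia, the $j$-th eigenvalue of the left side is zero. That of the matrix in parentheses is $t-t_*$. Weyl's inequality yields $|t-t_*|\lesssim\|\Delta\|$. The projection onto $[0,\bar\mu]$ does not increase the error.
\end{proof}

\section{Multilevel sampling method}
We now fix $\mu$, write $c=c_\mu$, and express the entries of $Z(\mu)$ through means of small random variables.

\subsection{Samplers}
Let $\widetilde\Omega=\Omega\times\{0,\dots,d\}$, with the product of Lebesgue and counting measure. Distances refer to the first component. A cell $\tau$ is identified with $\tau\times\{0,\dots,d\}$, whose measure we denote by $|\tau|$.

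A \emph{sampler with bound $\beta$} for an operator $U$ on $L^2(\widetilde\Omega)$ is a random procedure that maps a point $x$ to a point $y$ and a weight $W$ such that, for all $g\in L^2(\widetilde\Omega)$,
\begin{equation}\label{eq:sampler}
\EE_x[Wg(y)]=(Ug)(x)\ \text{ a.e.},\qquad
\int\EE_x[W^2g(y)^2]\,dx\le\beta^2\|g\|^2.
\end{equation}
This implies $\|U\|\le\beta$. The \emph{cost} of a sampler is the largest number of operations in one call. Weighted walks of this kind go back to von Neumann and Ulam \cite{FL}. The next lemma is a second moment version of rules used by Stahlke \cite{Stahlke}.

\begin{lemma}\label{lem:rules}
Let $U$ and $U_i$ have samplers with bounds $\beta$ and $\beta_i$.
\begin{enumerate}
\item[\rm(i)] $U_1U_2$ has a sampler with bound $\beta_1\beta_2$ that calls each factor once.
\item[\rm(ii)] A finite sum $\sum\alpha_iU_i$ has a sampler with bound $\sum|\alpha_i|\beta_i$ that calls one term.
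\item[\rm(iii)] Let $|f|\lesssim F$. One point drawn with density $F^2/\|F\|^2$, one call of the sampler for $U$, and one value each of $f$, $F$ and $g$ give a random variable $X$ with $\EE X=(f,Ug)$ and $\EE X^2\lesssim\beta^2\|F\|^2\|g\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), start the second sampler at the output of the first and multiply the weights. The bound follows by applying \eqref{eq:sampler} for $U_1$ to the function $x\mapsto(\EE_x[W_2^2g(y_2)^2])^{1/2}$.

For (ii), choose $i$ with probability $\pi_i$ proportional to $|\alpha_i|\beta_i$, and multiply the weight by $\alpha_i/\pi_i$. Then $\sum\alpha_i^2\beta_i^2/\pi_i=(\sum|\alpha_i|\beta_i)^2$.

For (iii), start at the drawn point $x$ and take $X=\|F\|^2f(x)F(x)^{-2}Wg(y)$. If $F=0$, take $X=0$.
\end{proof}

\subsection{Sampling the inverse on the finest level}
Let $n\ge2$ be the finest level, and put $Dv=(v,\partial_1v,\dots,\partial_dv)\in L^2(\widetilde\Omega)$. Then $c(u,v)=(\cC Du,Dv)$, where $\cC=\cC_0+\cC_1$ is bounded and self-adjoint. Here $\cC_0$ is multiplication by the matrix $\operatorname{diag}(\phi-\mu\rho,\cA)$, and $\cC_1=\gamma\sum_i\chi_i\otimes\chi_i$ acts on component $0$.

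Let $D^*:L^2(\widetilde\Omega)\to V_n'$ be the adjoint of $D$. Define
\[
Bf=\omega\sum_{k=1}^n\sum_zf(\psi_{k,z})\psi_{k,z},\qquad
P=BD^*\cC D,\qquad S=DBD^*,\qquad G=S\cC.
\]
The operator $P$ on $V_n$ is self-adjoint for $c$. By Proposition \ref{prop:bpx} and \eqref{eq:coercive}, we can fix constants $\omega>0$ and $\theta\in(0,1)$ so that its spectrum lies in $[1-\theta,1]$. Also, $B:V_n'\to V_n$ is uniformly bounded, and $GD=DP$ on $V_n$.

Write $S=\sum_kS_k$, where $S_k$ has the kernel $\omega\sum_zD\psi_{k,z}(x)D\psi_{k,z}(y)$. Then $G=\sum_kG_k$, with $G_1=S_1\cC_0+S\cC_1$ and $G_k=S_k\cC_0$ for $k\ge2$. We have $|D\psi_{k,z}|\lesssim h_k^{-d/2}$ and $|S_k\chi_i|\lesssim h_k$. Hence there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:kernel}
|G_k(x,y)|\lesssim h_k^{-d},\qquad G_k(x,y)=0\quad\text{if }|x-y|>C_1h_k.
\end{equation}
One value of this kernel takes one query and $n^{O(1)}$ operations.

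A \emph{move of level $k$} from $x$ draws $y$ uniformly from the cube of side $2C_1h_k$ centered at $x$, with a uniform component index. Its weight is $G_k(x,y)$ times the measure of this set. If $y\notin\widetilde\Omega$, the move stays at $x$ with weight zero. A \emph{backward move} uses $G_k(y,x)$ instead. By \eqref{eq:kernel}, the weights are $O(1)$ and a move is a sampler for $G_k$ with bound $O(1)$.

The same construction applies to $S_k$ and $\cC_1$. For $\cC_0$ it suffices to redraw the component index. So $G$, $S$ and $\cC$ have samplers with bound $O(n)$ and cost $n^{O(1)}$.

These bounds grow too fast under multiplication to be used along a whole Richardson iteration. We therefore group $K$ steps and resolve the cancellation within each group. Put
\[
q_0(t)=\sum_{i=0}^{K-1}(1-t)^i,\qquad
q(t)=(1-t)^K-(1-t)^{2K}=(1-t)^Kq_0(t)\,t,
\]
and let $E=q(G)$. Since $q(0)=0$, the operator $E$ has a bounded kernel. From $E=D(I-P)^Kq_0(P)BD^*\cC$ we get
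\begin{equation}\label{eq:Enorm}
\|E\|\lesssim\theta^K.
\end{equation}

We use the block partition of hierarchical matrices; compare \cite{BH}. Call $\tau,\sigma\in\cT_k$ \emph{near} if $\operatorname{dist}(\tau,\sigma)\le h_k$. All pairs in $\cT_1$ are near, and near cells have near parents. A \emph{separated block} of level $k$, $2\le k\le n$, is a pair in $\cT_k$ that is not near but has near parents. The remaining blocks are the near pairs of level $n$.

Up to a null set, the blocks partition $\widetilde\Omega\times\widetilde\Omega$. Almost every point lies in the first cell of $O(n)$ blocks and in the second cell of $O(n)$ blocks. Let $E_{\tau\sigma}=1_\tau E1_\sigma$.

\begin{lemma}\label{lem:rank}
On every block, the Hilbert--Schmidt norm satisfies
\[
\|E_{\tau\sigma}\|_{\rm HS}^2\lesssim K^{d+1}\theta^{2K}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:Enorm}, it is enough to show that the rank is $O(K^{d+1})$. The range of $E$ lies in $DV_n$, so a block of level $n$ has rank at most $d+1$.

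For a separated block of level $k$, put $l=k+\lceil\log_2(2C_1K)\rceil$. Split $G=G_-+G_+$, where $G_-$ contains the levels up to $l$. By \eqref{eq:kernel}, the operators $G_+^i$ with $i\le2K$ enlarge supports by at most $h_k$. In particular, $1_\tau q(G_+)1_\sigma=0$. Sorting the terms of $q(G)$ by the first occurrence of $G_-$ gives
\[
q(G)=q(G_+)+\sum_{i=0}^{2K-1}G_+^iG_-\,p_i(G)
\]
with polynomials $p_i$.

Let $\tau'$ be the $h_k$-neighborhood of $\tau$. Then $1_\tau G_+^iG_-=1_\tau G_+^i1_{\tau'}G_-$. The range of $G_-$ lies in $DV_{\min\{l,n\}}+\operatorname{span}\{S\chi_1,\dots,S\chi_p\}$. The restriction of this space to $\tau'$ has dimension $\lesssim(h_k/h_l)^d\lesssim K^d$. Adding the $2K$ terms proves the claim.
\end{proof}

\begin{lemma}\label{lem:entry}
For $(x,y)$ in a block of level $k$, one can generate in $Kn^{O(1)}$ operations a random variable $\zeta(x,y)$ such that
\[
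\EE\zeta(x,y)=E(x,y),\qquad|\zeta(x,y)|\le\Gamma h_k^{-d},\qquad\Gamma=(Cn)^{2K}.
\]
\end{lemma}
\begin{proof}
Expand $q(G)$ into products $G_{l_1}\cdots G_{l_a}$ with $1\le a\le2K$. The absolute values of their coefficients add up to at most $2(2n)^{2K}$. Choose a product with probability proportional to the absolute value of its coefficient. This amounts to choosing $a$ and then independent uniform levels. It remains to estimate the kernel of this product.

Let $l_i$ be its smallest level. Make moves of levels $l_1,\dots,l_{i-1}$ from $x$, ending at $x'$. Make backward moves of levels $l_a,\dots,l_{i+1}$ from $y$, ending at $y'$. The product of all the weights and $G_{l_i}(x',y')$ is an unbiased estimate of the kernel, and it is bounded by $C^{2K}h_{l_i}^{-d}$.

By \eqref{eq:kernel}, this estimate vanishes unless $|x-y|\le2KC_1h_{l_i}$. In a separated block $|x-y|>h_k$, so a nonzero value requires $h_{l_i}^{-d}\lesssim K^dh_k^{-d}$. In a block of level $n$ the same inequality holds because $l_i\le n$.
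\end{proof}

We now sample with probabilities proportional to squared entries, in the spirit of \cite{FKV}. The entries are only estimated, but this causes no bias.

\begin{algorithm}[One Sampling Step for $E$]\label{alg:E}
Let a point $x$ and an integer $T$ be given.
\begin{enumerate}
\item List the $J(x)$ blocks $(\tau,\sigma)$ with $x\in\tau$, and choose one uniformly.
\item Independently for $i=1,\dots,T$, draw $y_i$ uniformly from $\sigma$. Let $z_i$ be $|\sigma|$ times the average of $T$ independent copies of $\zeta(x,y_i)$.
\item Choose $i$ with probability $z_i^2/\sum_jz_j^2$. Return $y=y_i$ and $W=J(x)W_0$, where $W_0=\sum_jz_j^2/(Tz_i)$. If all $z_j$ vanish, return $y=x$ with weight zero.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:E}
There are $K=O(\log n)$ and $T=n^{O(\log n)}$ such that $\theta^K<1/2$ and Algorithm \ref{alg:E} is a sampler for $E$ with bound $1/8$.
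\end{lemma}
\begin{proof}
Condition on the block $(\tau,\sigma)$. Averaging over the choice in Step 3 gives
\[
\EE_x[W_0g(y)]=\frac1T\sum_i\EE_x[z_ig(y_i)]=(E_{\tau\sigma}g)(x)
\]
and
\[
\EE_x[W_0^2g(y)^2]\le\frac1{T^2}\sum_{i,j}\EE_x[z_j^2g(y_i)^2].
\]
By Lemma \ref{lem:entry},
\[
|z_j|\lesssim\Gamma,\qquad \EE_xz_j^2\le|\sigma|\int_\sigma E(x,y)^2\,dy+C\Gamma^2/T.
\]
Use the first bound for $i=j$, and the second bound with independence for $i\ne j$. Since $\EE g(y_i)^2=\|1_\sigma g\|^2/|\sigma|$ and $|\tau|\approx|\sigma|$, we obtain
\[
\int_\tau\EE_x[W_0^2g(y)^2]\,dx\le\big(\|E_{\tau\sigma}\|_{\rm HS}^2+C\Gamma^2/T\big)\|1_\sigma g\|^2.
\]

Now sum over the blocks. The first identity in \eqref{eq:sampler} follows at once. In the second moment, Step 1 contributes a factor $J(x)\lesssim n$, and the overlap of the cells $\sigma$ contributes another factor $O(n)$. By Lemma \ref{lem:rank}, we have a sampler with
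\[
\beta^2\lesssim n^2\big(K^{d+1}\theta^{2K}+\Gamma^2/T\big).
\]
Take $K=\lceil C\log n\rceil$ and $T=\lceil Cn^2\Gamma^2\rceil$ with a large $C$.
\end{proof}

\begin{theorem}\label{thm:Y}
There is an operator $Y$ on $L^2(\widetilde\Omega)$ that maps $DV_n$ into itself, satisfies
\[
\|YDv-DP^{-1}v\|\lesssim2^{-n}\|v\|_1\qquad\forall v\in V_n,
\]
and has a sampler whose bound and cost are $n^{O(\log n)}$.
\end{theorem}
\begin{proof}
Let $\alpha_j=\frac1{j+1}\binom{2j}{j}\le4^j$ be the Catalan numbers, and put
\[
Y=\sum_{j=0}^n\alpha_jE^jq_0(G).
\]
Lemmas \ref{lem:rules} and \ref{lem:E} give a sampler with bound $2K(Cn)^K$ and cost $T^2n^{O(1)}$. Since $GD=DP$, the space $DV_n$ is invariant.

The generating function of the Catalan numbers gives
\[
\sum_{j\ge0}\alpha_j(t-t^2)^j=(1-t)^{-1},\qquad0\le t<1/2.
\]
Apply this to $R=(I-P)^K$. As $q(P)=R-R^2$ and $q_0(P)=(I-R)P^{-1}$, we find
\[
\sum_{j\ge0}\alpha_jE^jq_0(G)Dv=D(I-R)^{-1}q_0(P)v=DP^{-1}v.
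\]
Because $\|E\|\le1/8$, the terms with $j>n$ contribute at most $2^{-n}\|Dq_0(P)v\|\lesssim2^{-n}\|v\|_1$.
\end{proof}

\subsection{One sampled correction step}
Theorem \ref{thm:Y} loses a factor $n^{O(\log n)}$. To avoid this loss in the final result, we apply it only to a term that is quadratic in a small residual. Fix $\kappa$ with
\begin{equation}\label{eq:kappa}
r/2<\kappa<r,\qquad\text{and}\qquad\kappa<s\ \text{ if }r<2.
\end{equation}
For a large integer $M$, choose a coarse level $\ell$ and the finest level $n\ge\ell$ so that, with $H=h_\ell$,
\begin{equation}\label{eq:levels}
H^s\approx M^{-\kappa/d},\qquad h_n^s\approx M^{-r/d-1}.
\end{equation}
Then $\dim V_\ell\approx M^{\kappa/s}$, $n\approx\log M$ and $n^{O(\log n)}=M^{o(1)}$.

On a mesh of the hierarchy with $\approx M$ cells, interpolate the coefficients cell by cell with polynomials of degree $\lceil r\rceil-1$. This takes $O(M)$ queries and operations, and the uniform error is $O(M^{-r/d})$. A superscript $I$ marks objects formed with these interpolants.

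A bar on a form, an operator or a coefficient means that the interpolants are frozen at one point in each cell of $\cT_\ell$. The frozen coefficients have uniform error $\lesssim H^s+M^{-r/d}\lesssim H^s$.

\begin{theorem}\label{thm:means}
Let $M$ be sufficiently large, let $\chi$ be one of the functions $\chi_i$ or $\chi_i+\chi_j$, and let $w\in V$ solve $c(w,v)=(\chi,v)$ for all $v\in V$. From the interpolants, one can compute $w_H\in V_\ell$ and a number $z_0$, and prepare the sampling of two random variables $X_1$ and $X_2$, such that
\begin{gather}
\|w-w_H\|_1\lesssim M^{-\kappa/d},\label{eq:coarse}\\
|(\chi,w)-z_0-\EE X_1-\EE X_2|\lesssim M^{-r/d-1},\label{eq:bias}\\
|X_1|\lesssim M^{-r/d},\qquad(\EE X_2^2)^{1/2}\le M^{-2\kappa/d+o(1)}.\label{eq:var}
\end{gather}
The preparation is deterministic and takes $O(M+M^{\kappa/s}n^{O(1)})$ operations. Including queries, a sample of $X_1$ takes $O(1)$ operations and a sample of $X_2$ takes $M^{o(1)}$.
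\end{theorem}
\begin{proof}
\emph{The coarse problem.} The form $\bar c$ differs from $c$ by $O(H^s)$, so it is uniformly coercive. Solve its Galerkin problem in $V_\ell$ to accuracy $H^s$ by $O(\log M)$ Richardson steps with the BPX preconditioner, and call the result $w_H$. Since $\nabla\cdot(\cA\nabla w)$ is bounded in $L^2$, Lemma \ref{lem:reg} and Strang's lemma give $\|w-w_H\|_1\lesssim H^s$. This is \eqref{eq:coarse}.

Let $w^{(n)}$ be the Galerkin solution for $c$ in $V_n$, and put $e=w^{(n)}-w_H$. Galerkin orthogonality and Lemma \ref{lem:reg} give
\begin{equation}\label{eq:split}
\begin{aligned}
(\chi,w)&=2(\chi,w_H)-c(w_H,w_H)+c(w-w_H,w-w_H)\\
&=z_0+(c^I-c)(w_H,w_H)+c(e,e)+O(h_n^{2s}),
\end{aligned}
\end{equation}
where $z_0=2(\chi,w_H)-c^I(w_H,w_H)$. We compute $z_0$ exactly on the finer of $\cT_\ell$ and the interpolation mesh.

\emph{The quadrature error.} Choose a cell $\tau$ of this finer mesh with probability $\pi_\tau=\|1_\tau Dw_H\|^2/\|Dw_H\|^2$, and then a uniform point $x\in\tau$. Put
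\[
X_1=\frac{|\tau|}{\pi_\tau}\,\big((\cC_0^I-\cC_0)Dw_H\big)(x)\,Dw_H(x).
\]
Its mean is $(c^I-c)(w_H,w_H)$. The inverse estimate $|\tau|\max_\tau|Dw_H|^2\lesssim\|1_\tau Dw_H\|^2$ gives $|X_1|\lesssim M^{-r/d}$. With an alias table \cite{Vose}, which is built in linear time, one sample takes $O(1)$ operations.

\emph{The energy of the correction.} Introduce the residuals
\[
\cR(v)=(\chi,v)-c(w_H,v),\qquad\bar\cR(v)=(\chi,v)-\bar c(w_H,v).
\]
Both have norm $O(H^s)$ in $V'$. Let $g=DB\cR=DPe$. Since $P$ is self-adjoint for $c$, Theorem \ref{thm:Y} gives
\begin{equation}\label{eq:energy}
c(e,e)=c(Pe,P^{-1}e)=(g,\cC Y^2g)+O(2^{-n}).
\end{equation}
Moreover, $g=f_0+Sf_1$, where $f_0=DB\bar\cR$ and $f_1=(\bar\cC_0-\cC_0)Dw_H$. Therefore
\begin{equation}\label{eq:four}
(g,\cC Y^2g)=\sum_{i,j=0}^1(f_i,S^i\cC Y^2S^jf_j).
\end{equation}
The four operators here have samplers with bound and cost $M^{o(1)}$. To apply Lemma \ref{lem:rules}(iii), we show that $f_0$ and $f_1$ can be evaluated in $n^{O(1)}$ operations, and we construct functions $F_i$, constant on the cells of $\cT_\ell$, such that
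\begin{equation}\label{eq:envelope}
|f_i|\lesssim F_i,\qquad\|F_i\|\lesssim nH^s.
\end{equation}

For $f_1$, take $F_1=H^s\max_\tau|Dw_H|$ on $\tau$. One value of $f_1$ takes one query.

For $f_0$, split the sum defining $B\bar\cR$ at level $\ell$. The levels $k\le\ell$ add up to a function $v_H\in V_\ell$, which we compute and store. Proposition \ref{prop:bpx} gives $\|v_H\|_1\lesssim H^s$. On each level $k>\ell$, only $O(1)$ hat functions contribute at a given point. Each number $\bar\cR(\psi_{k,z})$ is an integral of known polynomials over $O(1)$ cells of $\cT_k$. So $f_0$ can be evaluated as required.

To bound $f_0$, integrate by parts on the cells of $\cT_\ell$:
\[
\bar\cR(v)=(R_0,v)+\sum_\Sigma J_\Sigma\int_\Sigma v.
\]
Here $R_0$ is piecewise linear with $\|R_0\|\lesssim1$, and $J_\Sigma$ is the constant flux jump on the interior face $\Sigma$. For $\tau\in\cT_\ell$, let
\[
\eta_\tau=H\max|R_0|+\max|J_\Sigma|,
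\]
where the maxima are taken over the cells touching $\tau$ and over their interior faces. If $k>\ell$ and the support of $\psi_{k,z}$ overlaps $\tau$, then $|\bar\cR(\psi_{k,z})|\lesssim h_k^{d/2}\eta_\tau$. Hence, on $\tau$,
\[
|f_0|\lesssim F_0:=\max_\tau|Dv_H|+n\eta_\tau.
\]

We estimate the jumps by the usual bubble function argument \cite{Verf}. Put $\mathcal J^2=H^d\sum_\Sigma J_\Sigma^2$ and $v=H\sum_\Sigma J_\Sigma b_\Sigma$, where $b_\Sigma$ is the product of the hat functions of the vertices of $\Sigma$. Then $v\in V$, $\|v\|_1\lesssim\mathcal J$ and $\|v\|\lesssim H\mathcal J$. Consequently,
\[
\mathcal J^2\approx\sum_\Sigma J_\Sigma\int_\Sigma v=\bar\cR(v)-(R_0,v)\lesssim H^s\mathcal J.
\]
It follows that $\sum_\tau|\tau|\eta_\tau^2\lesssim H^2\|R_0\|^2+\mathcal J^2\lesssim H^{2s}$, which proves \eqref{eq:envelope}.

Let $X_2$ be the sum of the four variables that Lemma \ref{lem:rules}(iii) provides for \eqref{eq:four}. Then $(\EE X_2^2)^{1/2}\le M^{o(1)}H^{2s}$, and \eqref{eq:var} follows. Finally, \eqref{eq:bias} follows from \eqref{eq:levels}, \eqref{eq:split} and \eqref{eq:energy}.
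\end{proof}

\section{Work estimate of the sampled Newton scheme}
We now combine Sections 3 and 4. Put $c_0=s/(4d)$.

\begin{algorithm}[Sampled Multilevel Newton Scheme]\label{alg:main}
Let $M$ and $\vartheta$ be given.
\begin{enumerate}
\item Form the interpolants of Section 4.3. In a space $V_k$ of dimension $\approx M^{1/4}$, compute the eigenvalues $\lambda_{1,k},\dots,\lambda_{m,k}$.
\item For each $j\le m$, let $\mu$ be the point of $[0,\bar\mu]$ closest to $\lambda_{j,k}$. Repeat the following $\lceil(r/d+1)/c_0\rceil$ times.
\begin{enumerate}
\item Apply Theorem \ref{thm:means} to every $\chi_i$ and $\chi_i+\chi_{i'}$. Let $\widehat Z'$ be the Gram matrix, for the form $\bar b$, of the coarse solutions belonging to $\chi_1,\dots,\chi_p$.
\item If $\vartheta>0$, estimate each $\EE X_1$ and $\EE X_2$ by Proposition \ref{prop:mean}(i), with $T$ equal to $M$ divided by the cost of one sample. If $\vartheta=0$, replace these means by zero.
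\item Form $\widehat Z$ from \eqref{eq:bias} by polarization, and update $\mu$ by Algorithm \ref{alg:newton}.
\end{enumerate}
Return the last $\mu$ as the approximation $\widehat\lambda_j$.
\end{enumerate}
\end{algorithm}

All matrix eigenvalues here are needed only in a bounded interval. We compute them to accuracy $M^{-r/d-1}$ by bisection, counting inertia with symmetric Gaussian elimination. This takes $O(M^{3/4}\log M)$ operations.

\begin{theorem}\label{thm:upper}
For every triple in $\cF$, every $\vartheta\in\{0,\frac12,1\}$ and all sufficiently large $M$, Algorithm \ref{alg:main} can be carried out with $O(M)$ queries so that
\[
\max_{j\le m}|\widehat\lambda_j-\lambda_j|\lesssim M^{-r/d-\vartheta}
\]
with probability at least $3/4$, and with certainty if $\vartheta=0$. For $\vartheta\in\{0,\frac12\}$, the total number of operations is $O(M)$ if $r<2$. If $r\ge2$, it is $O(M^{r/2+\delta})$ for any fixed $\delta>0$ and a suitable $\kappa$.
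\end{theorem}
\begin{proof}
Put $\varepsilon=M^{-r/d-\vartheta}$. By \eqref{eq:var} and Proposition \ref{prop:mean}(i), Step 2(b) finds $\EE X_1$ with error $O(\varepsilon)$. It finds $\EE X_2$ with error at most
\[
M^{-2\kappa/d+o(1)}\big(M^{1-o(1)}\big)^{-\vartheta}\lesssim\varepsilon,
\]
because $2\kappa>r$. For $\vartheta=0$, both bounds follow directly from \eqref{eq:var}.

The algorithm estimates a bounded number of means. We take the median of a bounded number of repetitions of each estimate. This makes each conditional failure probability so small that all estimates succeed together with probability at least $3/4$.

On this event, \eqref{eq:bias} gives $\|\widehat Z-Z(\mu)\|\lesssim\varepsilon$ in every step. By \eqref{eq:coarse} and Lemma \ref{lem:Z}, we also have $\|\widehat Z'-Z'(\mu)\|\lesssim M^{-\kappa/d}\le M^{-c_0}$. Let $\varepsilon_i$ be the error of $\mu$ after $i$ steps. Estimate \eqref{eq:apriori} and Theorem \ref{thm:newton} give
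\[
\varepsilon_0\lesssim M^{-c_0},\qquad
\varepsilon_{i+1}\lesssim\varepsilon_i^2+M^{-c_0}\varepsilon_i+\varepsilon.
\]
The number of steps is bounded, so induction yields $\varepsilon_i\lesssim M^{-(i+1)c_0}+\varepsilon$. The last error is therefore $O(\varepsilon)$.

Step 1 and all the sampling take $O(M)$ queries and, in the classical cases, $O(M)$ operations. The preparations in Theorem \ref{thm:means} take no further queries and $O(M+M^{\kappa/s}(\log M)^{O(1)})$ operations. For $r<2$ this is $O(M)$, by \eqref{eq:kappa}. For $r\ge2$ we have $s=1$, and we choose $\kappa$ close to $r/2$.

It remains to provide the circuits required by Proposition \ref{prop:mean}(i) when $\vartheta=1$. Replace the coefficients by their rounded values at the barycenters of a very fine mesh. The uniform size of this perturbation can be made as small as we like, depending on $M$, at no cost in queries. Section 4 uses the coefficients only through their uniform bounds, \eqref{eq:coercive}, the interpolation and freezing errors, and the approximation of $w$ in $V_\ell$ and $V_n$. All these estimates survive a sufficiently small perturbation, with slightly larger constants, and $Z$ and $Z'$ change by less than $\varepsilon$.

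There are now only finitely many possible inputs. We can therefore truncate and round $X_1$ and $X_2$ to finite sets, changing their means and second moments arbitrarily little for all inputs. Given the results of the earlier steps, the random numbers used for one sample then select one of finitely many decision trees. The probabilities do not depend on the input, and the depth of each tree is at most the number of queries per sample. Preparing a superposition of the trees and evaluating them reversibly gives a circuit with at most a constant multiple of that number of queries.
\end{proof}

\section{Lower bounds}
As in \cite{PW,Papa}, we reduce the computation of a mean to the eigenvalue problem by a perturbation argument. A difference formula of high order removes the nonlinear terms, so one proof covers all $d$, $r$ and $\vartheta$.

\begin{theorem}\label{thm:lower}
For $\vartheta\in\{0,\frac12,1\}$ we have $e_\vartheta(M)\gtrsim M^{-r/d-\vartheta}$. This remains true if only $\lambda_1$ is required and the inputs are restricted to $\cA=I$ and $\rho=1$.
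\end{theorem}
\begin{proof}
Let $u$ be the normalized first Dirichlet eigenfunction of $-\Delta$. It is smooth and positive on a fixed closed cube inside $\Omega$. Divide this cube into $\nu=k^d$ equal cubes. Place in them scaled translates $g_1,\dots,g_\nu$ of one smooth nonnegative bump function, with height $c_1k^{-r}$. For $y\in\{0,1\}^\nu$, put $f_y=u^{-2}\sum_iy_ig_i$. If the constant $c_1$ is small, then $(I,\frac12+tf_y,1)\in\cF$ for $0\le t\le1$.

Let $\lambda(t)$ be the first eigenvalue for this triple. The eigenvalue $\lambda(0)$ is simple, and its distance to the rest of the spectrum depends only on $\Omega$. By analytic perturbation theory \cite[Chapter VII]{Kato}, $\lambda(t)$ is holomorphic and uniformly bounded on a disc of radius $\approx\nu^{r/d}$. For large $\nu$, its $j$-th derivative on $[0,1]$ is therefore $O(\nu^{-jr/d})$ for each fixed $j$. Moreover,
\[
\lambda'(0)=\int_\Omega f_yu^2=c_2\nu^{-r/d}\cdot\frac1\nu\sum_iy_i
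\]
with a known constant $c_2>0$.

Fix an integer $J>d/r$. Differentiating the interpolation polynomial at the nodes $i/J$ gives fixed numbers $\alpha_i$ such that
\[
\lambda'(0)=\sum_{i=0}^J\alpha_i\lambda(i/J)+O(\nu^{-(J+1)r/d}).
\]

Suppose that an algorithm of type $\vartheta$ finds $\lambda_1$ within $\varepsilon$ from $M$ queries. Run it at these $J+1$ values of $t$, each time taking the median of a bounded number of runs. A value of $f_y$ depends on at most one bit of $y$. Hence a query, classical or quantum, can be simulated by at most two queries to $y$. We thus find the mean of $y$ from $CM$ queries, with probability at least $3/4$ and error $O(\varepsilon\nu^{r/d}+\nu^{-Jr/d})$.

Choose $\nu\approx M$ large enough for Proposition \ref{prop:mean}(ii) to apply. Then
\[
\varepsilon M^{r/d}+M^{-Jr/d}\gtrsim M^{-\vartheta}.
\]
Since $Jr/d>1\ge\vartheta$, the claim follows for large $M$. It extends to all $M$ because $e_\vartheta$ is nonincreasing.
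\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
For every bounded convex polytope $\Omega\subset\mathbb{R}^d$, $d\ge2$, and all fixed $r>0$, $\Lambda\ge2$ and $m\ge1$,
\[
e_0(M)\approx M^{-r/d},\qquad e_{1/2}(M)\approx M^{-r/d-1/2},\qquad e_1(M)\approx M^{-r/d-1}.
\]
If $r<2$, the least number of operations needed for accuracy $\varepsilon$ on $\cF$, as $\varepsilon\to0$, is of order $\varepsilon^{-d/r}$ for deterministic algorithms and $\varepsilon^{-2d/(d+2r)}$ for randomized algorithms.
\end{corollary}

The potentials in the proof of Theorem \ref{thm:lower} are smooth and, for $r=1$ and small $c_1$, belong to the class studied in \cite{Papa}. So that problem has randomized complexity of order $\varepsilon^{-2d/(d+2)}$ and quantum bit query complexity of order $\varepsilon^{-d/(d+1)}$, for every fixed $d\ge2$.

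\section{Concluding remarks}
Corollary \ref{cor:main} shows in what sense linear work is optimal for eigenvalues on $\cF$. For $r\ge1$, linear elements with $N\approx h^{-d}$ unknowns and exact integration give the accuracy $O(h^2)$. For $r=2$, every deterministic algorithm needs a number of queries of order at least $N$ to guarantee this accuracy. A randomized algorithm needs only order $N^{4/(d+2r)}$, for every $r\ge1$. For $r<2$ this is also its total work, which is of order $N^{4/5}$ for Lipschitz coefficients in three dimensions.

These are asymptotic results in exact arithmetic. The constants from Section 4.2 are large, and we do not claim that the scheme is competitive at practical tolerances. Three questions are not settled here: the sharp arithmetic work for $r\ge2$, the quantum gate complexity, and the best dependence on $m$.

\end{document}
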